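# Which correlation functions can be searched efficiently?

Claude

*Autonomous unpublished manuscript*

**Abstract**

Jermaine showed that searching a database for a highly correlated itemset is NP-hard under several statistical measures, and polynomial under a "support-biased" measure. We ask where the boundary lies among all correlation functions. We draw the required support against the logarithm of the inverse expected support, and look for *dents*, which are failures of concavity. Without dents, minimum cuts solve the problem. Now suppose that the function is *sound*, meaning that it demands a fixed factor more tuples than independence predicts. Then dents of polynomial depth, within a polynomial range and of less than maximal steepness, make search NP-hard. In particular, for databases of $n$ tuples, a sound function that accepts support $s$ at expected support $n^{-\gamma}$ is NP-hard when $s+\gamma<1$, and can be polynomial when $s+\gamma>1$. For patterns that may include absent items, we prove hardness for every nontrivial, sound, scale-free function whose required observed-to-expected ratio tends to infinity as the expected support tends to zero. This covers the $\chi^2$ and loglikelihood measures. Hardness is under Turing reductions.

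## 1. Introduction

A measure of correlation must trade the frequency of a pattern against the probability that it would occur by chance. The shape of this trade-off affects what a search algorithm can see.

Consider 1000 baskets. Of these, 500 are empty, 400 contain only items A and B, and 100 contain A, B, C and D. Say that we want a pattern that occurs at least 400 times, and at least 1.5 times as often as independence predicts. Writing $P$ for the predicted frequency, we have:

| Pattern | $P$ | $\ln(1/P)$ | Observed | Required |
|---|---|---|---|---|
| (empty) | 1 | 0 | 1000 | 1500 |
| AB | 0.25 | 1.39 | 500 | 400 |
| ABCD | 0.0025 | 5.99 | 100 | 400 |

The answer is AB. However, if we plot the observed count against $\ln(1/P)$, then AB lies about 290 baskets below the segment joining the other two patterns. No weighted sum of the two coordinates with positive weights ranks it first.

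This matters because such sums can be maximized in polynomial time. The subject of this paper is whether anything else can be.

### 1.1. The problem with testing one measure at a time

Jermaine [1] defined a broad class of *correlation functions* and examined several of its members. The observed-to-expected ratio, the $\chi^2$ measure and the loglikelihood ratio all gave NP-hard problems. A support-biased function, whose contours are straight lines, gave a polynomial one. He attributed the difference to the curvature of the contours, and proposed looking for other measures that are both useful and tractable.

A list of hard examples cannot tell us whether that program will succeed, since each reduction is tuned to one formula. We need a reduction that works for a function about which almost nothing is known.

### 1.2. Foundational questions

We consider three questions. What property of a correlation function determines the complexity of search? How weak a correlation can a tractable function accept, if it must reject patterns that are close to independent? What changes if a pattern may specify that an item is absent?

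### 1.3. Related work

The closest work is [1], whose definitions we use. Brin et al. [2] introduced $\chi^2$-based itemset mining. Kwon et al. [3] and Morishita and Sese [4] studied the complexity of particular co-occurrence and statistical measures. On the graph side, the maximum edge biclique problem is NP-hard [5], and is conditionally very hard to approximate [6]. Bipartite vertex cover becomes NP-hard when each side has its own budget [7]. These results concern specific objectives. We know of no hardness result for arbitrary correlation functions.

Our algorithm uses standard tools. Linear objectives are maximized by a minimum cut [1,8], and a convex hull is recovered from linear objectives as in Eisner and Severance [9]. Fukuda et al. [10] used such hulls to optimize convex criteria in data mining. Our main contribution is the converse: where this method has a substantial blind spot, search is NP-hard.

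The reductions borrow three general devices. We touch an irregular function from below with a smooth one, as in the theory of viscosity solutions [11]. We try all values of a short advice string [12]. We also adjust itemset supports by inclusion–exclusion [13].

### 1.4. Paper organization and contributions

Section 2 gives notation. Section 3 defines dents and solves the problem in their absence. Section 4 proves the converse for sound functions, subject to conditions on the depth, range and steepness of the dents, and derives the threshold $s+\gamma=1$. Section 5 treats scale-free functions and absent items. Section 6 concludes. The proofs are collected in Appendix A.

## 2. Notation

A database has $n$ tuples and $p$ binary attributes. A *subcube* $\varsigma$ fixes the values of some attributes. We write $Obs(\varsigma)$ for the number of tuples that it contains, and $P(\varsigma)$ for the product of the database frequencies of its fixed values. We consider only *occupied* subcubes, those with $Obs(\varsigma)\ge1$.

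A subcube is *restricted* if all its fixed values are 1. We then regard it as a set of items. Until Section 5, all subcubes are restricted.

**Definition 1.** The *weight* of a subcube is $w(\varsigma)=\ln(1/P(\varsigma))$.

The weight of an itemset is the sum of the weights of its items. These weights are determined by the data: an item that is absent from $y$ tuples has weight $\ln(n/(n-y))\ge y/n$.

A correlation function $f(n,P,L)$ gives the number of tuples required of a subcube with expected support $P$, at level $L$. It is non-decreasing in $P$. Fix such a function, and a level $L_n$ for each database size.

**Definition 2.** The *contour* is $G_n(w)=f(n,e^{-w},L_n)$, for $w\ge0$. A subcube is *accepted* if $Obs(\varsigma)\ge G_n(w(\varsigma))$. We put $g_n=\min\{n,G_n\}$.

Any non-increasing function may serve as a contour, and the value $\infty$ is allowed. We often omit the subscript $n$.

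**Definition 3.** *Search with tolerance $\Delta\ge0$* is the following problem. Given a database in which some subcube has $Obs\ge G(w)+\Delta$, find a subcube with $Obs\ge G(w)-\Delta$. *Exact search* is the case $\Delta=0$.

**Definition 4.** The contours are *sound* if there is a constant $\varepsilon>0$ such that $G_n(w)\ge ne^{\varepsilon-w}$ for all $n$ and $w$.

In other words, an accepted subcube must contain at least $e^\varepsilon$ times its expected number of tuples.

Throughout, "NP-hard" refers to polynomial-time Turing reductions. The algorithms assume that an integer can be compared with $G_n(w(\varsigma))-\Delta$ in polynomial time. The hardness results assume neither continuity nor computability of the contours.

## 3. Contours without dents

The segment in our opening example has two rejected ends, but it passes above an accepted point. The next definition measures this.

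**Definition 5.** Let $\Delta\ge0$. A *$\Delta$-dent* is a segment from $(w_1,m_1)$ to $(w_3,m_3)$, with $0\le w_1<w_3$, such that:

- (a) $m_1\le g(w_1)$ and $\Delta+1<m_3\le g(w_3)$;
- (b) the segment passes more than $\Delta$ above $g$ at some point $w_2$;
- (c) its *steepness* $\tau=(m_1-m_3)/(w_3-w_1)$ is at most $n$.

We call $\Delta$ its *depth*, and say that it lies *within weight $W$* if $w_3\le W$.

Condition (c) reflects the fact that adding an item of weight $w$ removes at most $nw$ tuples. If $g$ is concave on the interval where it exceeds 1, then it has no dents.

**Theorem 3.1.** *In polynomial time one can compute a list of at most $n^2$ restricted subcubes, depending only on the database, with the following property. For every contour that has no $\Delta$-dent within weight $p\ln n$, the list contains a solution to search with tolerance $\Delta$, whenever the promise of that problem holds.*

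For each tuple, the list holds the subsets of that tuple that are best for support-biased functions as the slope varies. Thus every dent-free contour can be searched by repeated use of the one tractable function in [1].

## 4. Contours with dents

### 4.1. Computational complexity

Our main result says that a deep dent defeats every polynomial-time algorithm, unless P = NP.

**Theorem 4.1.** *Let the contours be sound, and let $c\ge1$ and $\delta,\varepsilon\in(0,1)$ be rational constants. Suppose that, for all large $n$, the contour has an $n^\delta$-dent within weight $n^c$ whose steepness is at most $(1-\varepsilon)n$. Then search over restricted subcubes is NP-hard, even with tolerance $n^{\delta/2}$.*

The steepness condition is automatic if the contour itself is not too steep. Let $D_c(n)$ be the supremum of the depths of the dents within weight $n^c$, or 0 if there are none.

**Corollary 4.2.** *Let the contours be sound. Suppose that, for some fixed $\varepsilon>0$, $g_n$ never falls by more than $(1-\varepsilon)n$ per unit of weight.*

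- *(a) If $D_c(n)\le n^{o(1)}$ for every $c$, then on databases with polynomially many attributes, search with some tolerance $n^{o(1)}$ takes polynomial time.*
- *(b) If $D_c(n)\ge n^{\Omega(1)}$ for some $c$ and all large $n$, then search with some tolerance $n^{\Omega(1)}$ is NP-hard.*

Polynomial depth is the right requirement. Let $2\le b(n)\le n^{o(1)}$ be an integer, and let $G_n$ equal $\infty$ below weight $2\ln n$ and $b(n)$ from there on. These contours are sound, and have dents of every depth below $b(n)-1$. Yet exact search takes time $2^{n^{o(1)}}\mathrm{poly}(p)$, since we can intersect every set of $b(n)$ tuples. That problem is not NP-hard unless all of NP has subexponential algorithms.

### 4.2. The price of tractability

We can now say how sensitive a sound and tractable function can be. No assumption on steepness is needed here.

**Corollary 4.3.** *Fix $s,\gamma\in(0,1)$, and consider sound contours with $G_n(\gamma\ln n)\le sn$ for all large $n$.*

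- *(a) If $s+\gamma<1$, exact search over restricted subcubes is NP-hard for every such family of contours.*
- *(b) If $s+\gamma>1$, it takes polynomial time for some such family, namely a support-biased function applied to occupied subcubes.*

For example, take a pattern that occurs in half of the tuples, although independence predicts a fraction $n^{-0.49}$. Any sound function that accepts such patterns leads to an NP-hard problem, however it is defined elsewhere.

## 5. Scale-free functions and absent items

It is natural to ask that the verdict on a pattern depend only on its observed and expected frequencies.

**Definition 6.** The contours are *scale-free* if $G_n(w)=n\varphi(w)$ for a single function $\varphi$. They are *nontrivial* if $\varphi(w)<1$ for some $w$.

We now also allow *unrestricted* subcubes, which may fix attributes to 0. This can make search easier. By [1, Theorem 4.2], the observed-to-expected ratio is maximized by a subcube that fixes every attribute, so it is enough to examine the tuples. The same fact makes the result of that search uninformative.

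The obvious repair is to demand a larger ratio from subcubes with smaller expected support. The required ratio is $\varphi(w)e^w$. If it tends to infinity, however slowly, tractability is lost.

**Theorem 5.1.** *Let the contours be scale-free, sound and nontrivial.*

- *(a) Exact search over restricted subcubes is NP-hard.*
- *(b) If $\varphi(w)e^w\to\infty$ as $w\to\infty$, then exact search over unrestricted subcubes is also NP-hard.*

**Corollary 5.2.** *For every fixed $L>1$, finding a restricted subcube with $Obs\ge LnP$ is NP-hard. For every fixed $\ell>0$, search under the $\chi^2$ function or the loglikelihood function at level $\ell n$ is NP-hard, for both restricted and unrestricted subcubes.*

For these three functions, [1] treats the level as part of the input and proves hardness only for restricted subcubes.

## 6. Conclusions

For sound functions and restricted subcubes, there is little room for tractable measures beyond the support-biased ones. Dent-free contours are handled by support-biased search, and dents satisfying Theorem 4.1 make search NP-hard. Two questions remain open.

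- Our criterion does not classify exact search when all dents have subpolynomial depth. Nor does it cover contours whose only deep dents have steepness $(1-o(1))n$, lie at superpolynomial weight, or occur only for some values of $n$.
- For unrestricted subcubes, we have not classified functions that depend on $n$ in a general way, or scale-free functions whose required ratio does not tend to infinity.

## Appendix A

**Proof of Theorem 3.1.** Fix a tuple $t$, viewed as a set of items. Consider the upper convex hull of the points $(w(S),Obs(S))$ for $S\subseteq t$. It runs from $(0,n)$ to the point of $t$. It is strictly decreasing, because every item of positive weight is absent from some tuple. Hence at most $n$ distinct points of this set lie on it.

For $a,b\ge0$, we can maximize $a\,Obs(S)+b\,w(S)$ as follows. Join each item of $t$ to the tuples that lack it. Give each tuple the value $a$, and each item $b$ times its weight. We need an independent set of maximum value in this bipartite graph, which is found by a minimum cut.

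Start with the two ends of the hull. Given two known hull points, maximize in the direction normal to their chord. If this gives a point strictly above the chord, keep it and recurse on both sides. This finds all vertices with $O(n)$ cuts.

We take $a$ to be a difference of weights and $b$ a difference of counts. All objective values are then logarithms of rationals with $O(np\log n)$ bits. Distinct values differ by at least $2^{-O(np\log n)}$, so polynomial precision gives exact optima. Our list contains one subcube for each vertex of each of the $n$ hulls.

For $S\subseteq t$ we have $Obs(S)-Obs(t)\le n(w(t)-w(S))$. Thus the last edge of the hull has steepness at most $n$. By concavity, so does every edge.

Now suppose that $Obs(S)\ge G(w_2)+\Delta$, where $w_2=w(S)$, and choose a tuple $t\supseteq S$. If a vertex of its hull has weight $w_2$, that vertex is a solution. Otherwise $S$ lies on or below an edge with ends $S_1,S_3$, whose weights satisfy $w_1<w_2<w_3$. Since $G(w_3)\le G(w_2)\le n$, we have $g=G$ at $w_2$ and $w_3$.

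If neither end is a solution, then
$$Obs(S_1)\le g(w_1),\qquad g(w_3)>Obs(S_3)+\Delta\ge1+\Delta.$$
Raise the right end of the edge to height $g(w_3)$. The new segment is less steep, and its height at $w_2$ is strictly greater than $Obs(S)\ge g(w_2)+\Delta$. It is therefore a $\Delta$-dent. It lies within weight $p\ln n$, a contradiction. □

**Proof of Theorem 4.1.** Decrease $\varepsilon$ if necessary so that it also serves in Definition 4. Put $\Delta=n^\delta$. We first find a place where a parabola touches the contour from below. We then build a database whose subcubes follow a flatter parabola, and reach the contour only if a given graph has a clique.

**Lemma A.1.** *For large $n$ there are positive reals $w_0,m_0,\sigma,\rho,K$, with $K=\Omega(\Delta/\ln n)$, such that:*

- *(i) $G(w)\le m_0$ for all $w>w_0$;*
- *(ii) $g(w_0+x)\ge m_0-\sigma x+K(x/\rho)^2$ for $|x|\le\rho$;*
- *(iii) $\sigma\le(1-\varepsilon/2)n$ and $K\le\sigma\rho\le\min\{m_0,n-m_0\}$;*
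- *(iv) $\rho\le w_0\le n^c$ and $w_0\ge\varepsilon+\ln(n/m_0)$.*

**Proof.** Take the given dent. Its height at $w_2$ exceeds $g(w_2)\ge m_3$, so $\tau>0$. Let $Z=m_1+\tau w_1=m_3+\tau w_3$. For a point $(w,m)$, define
$$X=w-w_1+\Delta/n,\qquad Y=m-m_3+\Delta,$$
$$\Phi(w,m)=m+\tau w+\beta\ln X+\beta\ln Y,\qquad \beta=\frac{\Delta}{2\ln(8n^{c+2})}.$$

On the closure of the graph of $g$ over $[w_1,w_3]$, we have $\Delta/n\le X\le2n^c$ and $\Delta\le Y\le n$. Let $(w_0,m_0)$ minimize $\Phi$ on this compact set. Write $\Phi_0,X_0,Y_0$ for the values there. Comparison with the point over $w_2$ gives
$$\Phi_0<Z-\Delta+\beta\ln(2n^{c+1}).$$

Call a point *low* if $w\ge0$, $X\ge\Delta/(2n)$, $Y\ge\Delta/2$ and $\Phi\le\Phi_0$. A low point has $XY\ge1/(4n)$, so
$$m+\tau w\le\Phi_0+\beta\ln(4n)<Z-\Delta/2.$$
Since $m\ge m_3-\Delta/2$, this gives $w<w_3$. Since $w\ge w_1-\Delta/(2n)$ and $\tau\le n$, it also gives $m<m_1$.

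Every low point satisfies $m\le g(w)$. For $w<w_1$, this follows from $m<m_1\le g(w_1)\le g(w)$. For $w\ge w_1$, it follows from $\Phi(w,m)\le\Phi_0\le\Phi(w,g(w))$, because $\Phi$ is strictly increasing in $m$.

The point $(w_0,m_0)$ is itself low, so $m_0<n$. It is a limit of points on the graph of a non-increasing function, so $g(w)\le m_0<n$ for $w>w_0$. This proves (i). Soundness then gives $w_0\ge\varepsilon+\ln(n/m_0)$.

Now put
$$\sigma=\frac{\tau+\beta/X_0}{1+\beta/Y_0},\qquad \rho=\tfrac14\min\{X_0,Y_0/\sigma\},\qquad K=\frac{\beta}{144}.$$
For large $n$, we have $\sigma\le\tau+\beta n/\Delta\le(1-\varepsilon/2)n$. Also $X_0\le w_0+\Delta/n\le2w_0$ and $Y_0\le m_0$. Hence $\rho\le w_0$ and $\sigma\rho\le m_0$. In particular, (iv) holds.

Let $|x|\le\rho$. We use $\ln(1+v)\le v-v^2/3$ for $|v|\le1/4$. The linear terms cancel by the choice of $\sigma$, leaving
$$\Phi(w_0+x,m_0-\sigma x)\le\Phi_0-\frac\beta3\left(\frac{x^2}{X_0^2}+\frac{\sigma^2x^2}{Y_0^2}\right)\le\Phi_0-\frac{\beta}{48}\left(\frac x\rho\right)^2.$$
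At and above this point, $Y\ge3\Delta/4$, so $\partial\Phi/\partial m\le3$. After we raise the point by $K(x/\rho)^2$, it is therefore still low. This proves (ii).

Finally, (ii) at $x=\rho$, together with (i), gives $K\le\sigma\rho$. At $x=-\rho$ it gives $m_0+\sigma\rho\le n$. □

We reduce from the NP-complete problem of deciding whether a graph on $2k$ vertices has a $k$-clique. Assume that $k$ is large, and put $n=\lceil k^{20/\delta}\rceil$. Then $\ln n=O(\ln k)$ and $K\ge k^{19}$. Define
$$V=\sigma\rho,\quad \omega=\ln\frac n{m_0},\quad d=\left\lfloor\frac K{16k^8}\right\rfloor,\quad \mu=\lfloor d/5\rfloor,\quad M=\lceil m_0\rceil+\mu,$$
$$m(z)=M+zk-d\binom k2.$$
We have $\mu\ge n^{\delta/2}$ and $\omega\le\ln n$. By (iii), we also have $V/m_0\le\min\{1,n/m_0-1\}\le2\omega$. For $dk\le z\le3V/k^2$,
$$m_0\le m(z)-z\le m(z)\le m_0+4V/k. \tag{A.1}$$

Each vertex will be represented by $r$ identical items, each absent from $y$ tuples. The next lemma makes their weight match the slope of the parabola.

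**Lemma A.2.** *There are positive integers $z,r,y$ such that, with $u=r\ln(n/(n-y))$ and $\theta=z-\sigma u-d(k-\frac12)$,*
$$\frac{\rho}{2k^4}\le u\le\frac\rho{k^2},\qquad|\theta|\le2,\qquad 2kd\le z\le\frac{3V}{k^2},\qquad z\le y\le z+n-m(z).$$
*Moreover, either $y=z+n-m(z)$ (the heavy case) or $2ku\le\varepsilon/4$ (the light case).*

**Proof.** *Case 1: $\omega\le\rho/k^2$.* Put $r=\lfloor\rho/(k^2\omega)\rfloor$. Let $z$ range over the integers in $[dk,3V/k^2]$, with $y=z+n-m(z)$. By (A.1),
$$(1-8/k)\,\omega\le\ln\frac n{m(z)-z}\le\omega.$$
Hence $\rho/(4k^2)\le u\le\rho/k^2$.

Since $dk\le V/(16k^7)$, the value of $\theta$ is negative at the first $z$ and positive at the last. Increasing $z$ by one increases $\theta$ by at most
$$1+\frac{\sigma rk}{m_0}\le1+\frac{V}{k\omega m_0}\le2.$$
Some $z$ therefore has $|\theta|\le2$.

*Case 2: $\omega>\rho/k^2$.* Put $r=1$ and $y=\lfloor n\rho/k^4\rfloor$. We have $n\rho\ge V\ge k^{19}$ and $\rho/k^4<(\ln n)/k^2$. Thus $u=(1+o(1))\rho/k^4$, and $2ku=o(1)$.

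Let $z$ be the integer nearest to $\sigma u+d(k-\frac12)$. Then $z=(1+o(1))V/k^4$. This is at most $y$, because $\sigma\le(1-\varepsilon/2)n$.

Considering $m_0\ge n/2$ and $m_0<n/2$ separately shows that $n\omega\le2(n-m_0)\ln n$. By (iii) and (A.1),
$$y\le n\omega/k^2\le(n-m_0)/2\le n-m(z).$$

In both cases, $z\ge\sigma u-2\ge V/(2k^4)-2\ge2kd$. □

*The database.* Call $m(z)$ of the tuples *live*, and the others *dead*. Among the live tuples, set aside $d$ for each edge and $z-d\deg(v)$ for each vertex $v$. There is room, since $2kz\le6V/k\le m_0$.

Let $Z_v$ consist of the tuples set aside for $v$ and for its edges. Then $|Z_v|=z$. A vertex set $J$ spanning $e(J)$ edges satisfies
$$\Big|\bigcup_{v\in J}Z_v\Big|=z|J|-d\,e(J).$$
For each $v$, create $r$ identical *vertex items*, absent from $Z_v$ and from $y-z$ dead tuples. Their total weight is $u$.

Next we create *base items*, which are present in all live tuples. By (iv),
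$$w_0-ku\ge(1-1/k)(\omega+\varepsilon)\ge\omega\ge\ln(n/m(z)).$$
There are three kinds of base item.

1. Take as many copies of the item absent from exactly the dead tuples as fit within weight $w_0-ku$. There is at least one. Let $x<\ln(n/m(z))$ be the remaining weight.
2. Add one *coarse* item, present in $\lceil ne^{-x}\rceil$ tuples. Its weight lies in $[x-1/m(z),x]$.
3. Add *fine* items, each absent from one dead tuple, until the total base weight first exceeds $w_0-ku$.

The base weight is then $w_0-ku+\eta$, where $0<\eta\le2/n$. The fine items weigh at most $1/m(z)+2/n\le\varepsilon/4$ in total.

*A clique gives an accepted subcube.* Take all base items, and all vertex items of a $k$-clique. The weight is $w_0+\eta$, and the count is $m(z)-zk+d\binom k2=M$. By (i), the count exceeds the contour by at least $\mu$.

*A solution gives a clique.* Let $S$ be any restricted subcube, and let $J$ be the set of vertices with an item in $S$. Suppose that $J$ is not a $k$-clique. We show that $Obs(S)<G(w(S))-\mu$.

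First suppose that $S$ uses only coarse items, fine items and light-case vertex items. Let $q$ be the frequency of the coarse item if $S$ contains it, and let $q=1$ otherwise. Then $Obs(S)\le nq$ and $w(S)\le\ln(1/q)+\varepsilon/2$. Soundness gives
$$G(w(S))-Obs(S)\ge(e^{\varepsilon/2}-1)nq\ge\varepsilon m_0/2>\mu.$$

Otherwise $S$ contains an item that is absent from every dead tuple. Write $|J|=k+i$, and let $\bar e(J)$ count the non-adjacent pairs in $J$. Then
$$Obs(S)=m(z)-z|J|+d\,e(J)=M-\sigma ui-\theta i+\tfrac12di^2-d\,\bar e(J).$$
Also $w(S)\le w_0+\eta+ui$. We have $\eta\le u/2$ and $\sigma\eta\le2$, and so $u|i|/2\le|\eta+ui|\le\rho$. Since $Ku^2/(4\rho^2)\ge d$, monotonicity and (ii) give
$$G(w(S))\ge m_0-2-\sigma ui+di^2.$$
Subtracting,
$$G(w(S))-Obs(S)\ge\tfrac12di^2-2|i|+d\,\bar e(J)-\mu-3.$$
Either $i\ne0$ or $\bar e(J)\ge1$. The right side is therefore at least $d/2-\mu-5>\mu$.

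*The reduction.* We may be unable to compute the reals of Lemma A.1. However, the database is determined by the graph and by eight integers: $d$, $z$, $m(z)$, $r$, $y$, and one integer for each kind of base item. Each is at most $n^{c+2}$.

We try every choice of these integers that defines a database. For each, we run the search algorithm for its allotted polynomial time, and test whether the vertices represented in its output form a $k$-clique. If a clique exists, the correct choice finds one. No choice can falsely report one. □

**Proof of Corollary 4.2.** The inequalities involving $\Delta$ in Definition 5 are strict, so there is no $D_c(n)$-dent within weight $n^c$. Part (a) follows from Theorem 3.1, with $c$ chosen so that $p\ln n\le n^c$.

Every dent satisfies $g(w_1)-g(w_2)>\tau(w_2-w_1)$. The hypothesis on $g$ therefore gives $\tau\le(1-\varepsilon)n$, and part (b) follows from Theorem 4.1. □

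**Proof of Corollary 4.3.** For (a), choose a rational $\delta\in(0,1/2)$ with $\gamma/(1-2\delta)<1-s$. Consider the segment from $(0,n)$ to $((1-2\delta)\ln n,\,n^{2\delta})$. By soundness, its ends lie on or below $g$. Its steepness is $o(n)$. Its height at $\gamma\ln n$ is at least $n(1-\gamma/(1-2\delta))$, which exceeds $sn+n^\delta$ for large $n$. So Theorem 4.1 applies.

For (b), choose a rational $a>1$ with $a(1-\gamma)<s$, and put
$$G_n(w)=\max\left\{1,\ an-\frac{(an-1)\,w}{\ln(an)}\right\}.$$
The linear part is a chord of the convex function $ane^{-w}$, so these contours are sound. Also $G_n(\gamma\ln n)=(1-\gamma+o(1))an\le sn$ for large $n$. The function $g_n$ is concave where it exceeds 1, so Theorem 3.1 applies with $\Delta=0$. Acceptance can be tested by comparing two rationals of polynomial length. □

**Proof of Theorem 5.1.** We deform a database with no accepted subcube until it is about to acquire one. A small perturbation then lets only cliques cross the contour.

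Assume that $\varepsilon\le1$ in Definition 4. Fix $w^*$ with $\varphi(w^*)<1$, and note that $w^*>0$. Choose integers $A,W\ge2$, and then a rational $\zeta>0$, so that
$$(1-\zeta)(1-1/A)(1-2w^*/W)>\varphi(w^*),\qquad \zeta<\varepsilon e^{-2W}/2.$$
Put $H=1+A(W-1)$. All of these are constants.

*The deformation.* There will be $N$ attributes, with $N$ large. We describe a tuple by its set of zeros. Let $U_h$ be the uniform distribution on $h$-element sets. For $0\le t\le1$, let
$$\pi_t=\frac{\zeta}{2W+1}\sum_{h=0}^{2W}U_h+(1-\zeta)\left[(1-t)U_W+t\left(\Big(1-\frac1A\Big)U_1+\frac1AU_H\right)\right].$$
The mean number of zeros is $W$ for every $t$. Every item therefore has weight $\omega=-\ln(1-W/N)$, which lies in $[W/N,2W/N]$.

An itemset of size $j$ has expected support $P_j=e^{-j\omega}\ge e^{-2W}$. Let $\psi_t(j)$ be its actual support under $\pi_t$. Call $j$ *accepted at $t$* if $\psi_t(j)\ge\varphi(j\omega)$.

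Under $U_W$, the support is $\binom{N-W}{j}/\binom Nj\le P_j$. Hence $\psi_0(j)\le P_j+\zeta<e^\varepsilon P_j$, and no size is accepted at 0.

On the other hand, $j=\lceil Nw^*/W\rceil$ is accepted at 1, because $j\omega\ge w^*$ and
$$\psi_1(j)\ge(1-\zeta)(1-1/A)(1-j/N)>\varphi(w^*).$$

Put $T=N^9$. There is thus a multiple $t$ of $1/T$ at which no size is accepted, while some size $k$ is accepted at $t+1/T$. One step changes each support by at most $1/T$, so
$$\psi_t(j)<\varphi(j\omega)\ \text{ for all }j,\qquad \psi_t(k)+1/T\ge\varphi(k\omega). \tag{A.2}$$

Acceptance of $k$ implies $\varphi(k\omega)\le1$, so $k\omega\ge\varepsilon$. Outside the part of mass $\zeta$, every tuple has a zero. Acceptance therefore also implies $e^{-2W}\le P_k\le\zeta+1-k/N$. Hence both $k$ and $N-k$ are at least $\eta N$, for a rational constant $\eta>0$.

*The perturbation.* Suppose that we want a $\kappa$-clique in a graph on $2\kappa$ vertices, where $\kappa$ is large. Take $N=\lceil\kappa/\eta\rceil$. Add $k-\kappa$ vertices that are adjacent to each other and to all original vertices. Then add $N-k-\kappa$ isolated vertices. The new graph has $N$ vertices, and has a $k$-clique exactly when the original has a $\kappa$-clique.

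Identify its vertices with the items, and define
$$F(J)=\binom{|J|}2\Big(1-(|J|-k)^2\Big)-\binom k2\bar e(J),$$
where $\bar e(J)$ again counts non-adjacent pairs. Then $F(J)\ge1$ if $J$ is a $k$-clique, and $F(J)\le0$ otherwise.

Expanding in the indicator variables of $J$ gives $F(J)=\sum_{I\subseteq J}c_I$. The coefficients $c_I$ are integers, vanish unless $2\le|I|\le4$, and satisfy $\sum_I|c_I|\le3N^4$. Define
$$\pi(B)=\pi_t(B)+\frac{(-1)^{|B|}}T\sum_{I\supseteq B}c_I.$$
Only sets of size at most 4 are affected. Each has original mass at least $\zeta/((2W+1)N^4)$, and changes by at most $3N^{-5}$. Thus $0\le\pi(B)\le2\pi_t(B)$ for large $N$.

The sum of $(-1)^{|B|}$ over $B\subseteq I\setminus J$ is 1 if $I\subseteq J$, and 0 otherwise. Consequently,
$$\sum_{B\cap J=\emptyset}\pi(B)=\psi_t(|J|)+\frac{F(J)}T. \tag{A.3}$$
Since $F$ vanishes on sets of size at most 1, $\pi$ is a probability distribution with the same item frequencies as $\pi_t$.

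All sets of positive mass have size at most $\max\{H,2W\}$. Their masses have a common denominator that is polynomial in $N$. So $\pi$ is exactly the distribution of the tuples in a database of polynomial size.

By (A.2) and (A.3), the accepted restricted subcubes of this database are precisely the $k$-cliques. We try all of the polynomially many pairs $(t,k)$ for which the construction is defined, and test each output for being a $k$-clique. This proves (a).

*Absent items.* For (b), we show that this database has no other accepted subcube. An occupied cell with $h$ zeros has observed frequency at most $2/\binom Nh$, and expected frequency at least $(W/N)^he^{-2W}$. Since $h$ is bounded, the ratio of the two is at most a constant $C$. Every subcube is a disjoint union of cells, so $Obs(\varsigma)\le CnP(\varsigma)$ for every $\varsigma$.

A subcube that fixes some attribute to 0 has weight $w\ge\ln(N/W)$. For large $N$, we have $\varphi(w)e^w>C$ at all such weights. That subcube is therefore rejected. □

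**Proof of Corollary 5.2.** For the ratio, $\varphi(w)=Le^{-w}$, and Theorem 5.1(a) applies.

The $\chi^2$ function of [1] is $\sqrt{nLP}+nP$. At level $\ell n$, it gives $\varphi(w)=\sqrt\ell\,e^{-w/2}+e^{-w}$. This tends to zero. The required ratio $\varphi(w)e^w$ is at least $1+\sqrt\ell$, and tends to infinity.

For the loglikelihood function, put $P=e^{-w}$. Then $\varphi(w)$ is the least $s\in[P,1]$ for which
$$s\ln\frac sP+(1-s)\ln\frac{1-s}{1-P}\ge\ell,$$
or $\infty$ if there is none. For $P\le s$, the left side decreases in $P$, so $\varphi$ is non-increasing. It is nontrivial, since $s=1/2$ qualifies when $P$ is small.

The second term is never positive, so a qualifying $s$ satisfies $s\ln(s/P)\ge\ell$. This gives $s/P\ge e^\ell$. It also forces $s/P\to\infty$ as $P\to0$. Both parts of Theorem 5.1 therefore apply to both functions. □
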